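# A NOTE ON THE DEGREE OF SCALE-FREE ESTIMATING EQUATIONS FOR LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized S-scale needs no auxiliary location because it solves an equation based on pairs of observations. We ask whether a location estimate can likewise do without an auxiliary scale, by solving one equation based on $m$-tuples, and still be uniformly asymptotically normal. We consider continuous, affine equivariant estimates at which a U-statistic of degree $m$ changes sign, and $\epsilon$-contamination neighborhoods, $0<\epsilon<1/2$, of a symmetric distribution with positive density. No bounded degree works, whatever the kernel. For bounded kernels, the smallest degree that works is exactly of order $\log n$, and this order is attained with asymptotic breakdown point 50%. If the centering may depend on $n$, the best constant in front of $\log n$ is equivalent to $1/[2\log(1/\epsilon)]$ as $\epsilon\to0$.

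*Key words:* M-estimates, U-statistics, GS-estimates, scale equivariance, uniform asymptotics.
*MSC:* 62F35.

## 1 Introduction

A normal approximation is useful in robust inference when it is accurate at all the distributions that might have generated the data. The known results of this kind for equivariant location M-estimates rely on a second estimate, that of the scale.

Davies (1998) obtained locally uniform expansions by estimating location and scale together. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality over contamination neighborhoods of known size with an auxiliary S-scale, and Omelka and Salibian-Barrera (2010) extended their work to regression. An S-scale depends in turn on an auxiliary location. Berrendero and Zamar (2006) removed this dependence by using the generalized S-scale (GS-scale) of Croux, Rousseeuw and Hössjer (1994), which solves a single equation given by a U-statistic of degree two.

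It is natural to try the same device on the remaining nuisance parameter. *Can a uniformly asymptotically normal, equivariant location estimate solve a single U-statistic equation, and if so, of what degree?*

There are many candidates. In degree one, scale equivariance essentially forces a power score function (Bickel and Lehmann, 1975). Degree two allows the estimate of Hodges and Lehmann (1963), and also smooth kernels such as $\psi[(x+y-2t)/|x-y|]$. Higher degrees allow the generalized estimates of Serfling (1984) and kernels that compute a robust scale from their own arguments. Medians of subsample means of growing size have been studied by Minsker (2022) for a different purpose. The closest negative results we know are those of Casalaina-Martin et al. (2017), who use the polynomial structure of an $m$-observation equation to show that certain given functionals satisfy no such equation.

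We obtain a lower bound for all continuous equivariant estimates at once, when the central distribution is symmetric with positive density. The degree must tend to infinity. For bounded kernels it must be at least of order $\log n$, since otherwise the estimate collapses onto a cluster of inliers. We also construct an equation of degree $O(\log n)$ that works for any given $\epsilon<1/2$.

Section 2 fixes the definitions. The lower bounds are stated in Section 3 and the construction in Section 4. Section 5 compares them and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Definitions and technical preliminaries

Fix $0<\epsilon<1/2$. The observations are i.i.d. with distribution in
$$\mathcal F_\epsilon=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ any distribution}\}.$$
Throughout the paper we assume:

**A1.** *$F_0$ has an even and strictly positive density.*

For $0\le w\le\epsilon$, put $F_w=(1-w)F_0+w\delta_0\in\mathcal F_\epsilon$.

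By a *location estimate* we mean a continuous, permutation invariant function $\hat\mu_n:\mathbb R^n\to\mathbb R$ such that $\hat\mu_n(ax+a')=a\hat\mu_n(x)+a'$ for all real $a\ne0$ and $a'$. We say that it has *degree $m$* if there is a real kernel $\eta_n$, symmetric in the observations, such that
$$h_n(t;x)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\eta_n(t;x_{i_1},\dots,x_{i_m})$$
satisfies
$$(\hat\mu_n(x)-t)\,h_n(t;x)\ge0\ \text{ for all }t,x,\qquad h_n(0;\cdot)\not\equiv0. \tag{1}$$
Thus $h_n$ is nonnegative to the left of the estimate and nonpositive to its right.

The kernel may depend on $n$, and it need not be continuous, monotone or invariant. We call it *bounded* if $\eta_n(0;\cdot)$ is bounded, with a bound that may depend on $n$.

Let
$$\Delta_n(F)=\inf_{a\in\mathbb R,\,s>0}\ \sup_{y}\Big|P_F\{\hat\mu_n\le y\}-\Phi\Big(\frac{y-a}{s}\Big)\Big|.$$
The sequence $\hat\mu_n$ is *uniformly asymptotically normal* (u.a.n.) if $\sup_{F\in\mathcal F_\epsilon}\Delta_n(F)\to0$. This allows any centering and any rate. It is *strictly u.a.n.* if the convergence holds with $a=\mu(F)$ and $s^2=v(F)/n$, where $\mu$ and $v$ do not depend on $n$. The strict notion is the one used by Berrendero and Zamar (2006).

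Finally, write
$$\kappa=\operatorname{arccosh}(2/\epsilon-1),\qquad I(\beta,p)=\beta\log\frac\beta p+(1-\beta)\log\frac{1-\beta}{1-p}.$$

## 3 Generalized estimating equations of low degree

The first result holds for each sample size.

**Theorem 1.** *Let $\hat\mu_n$ be a location estimate of degree $m$ with a bounded kernel, and let $q=128\,m^4e^{2\kappa m}/n$.*

*(a) There is $w\in[0,\epsilon]$ such that $P_{F_w}\{\hat\mu_n=0\}\ge1-2q$.*

*(b) If $q\le1/4$, there is $w\in(0,\epsilon]$ such that*
$$\liminf_{\tau\downarrow0}\Delta_n\big((1-w)F_0+wF_0(\cdot/\tau)\big)\ge1/4 .$$

It is familiar that the median and the Hodges–Lehmann estimate can stick to an atom. By (a), no choice of bounded kernel of fixed degree cures this defect. By (b), exact ties are not to blame. When $F_0=\Phi$, normality already fails over mixtures of two centered normal distributions.

For unbounded kernels, the quantitative part of the next theorem uses the following condition, which says that a few outliers have a negligible effect.

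**A2.** *The Kolmogorov distance between the laws of $\hat\mu_n(z_1,\dots,z_j,X_{j+1},\dots,X_n)$ and $\hat\mu_n(X_1,\dots,X_n)$ under $F_w$ tends to zero, uniformly in $j\le\log n$, $z\in\mathbb R^j$ and $w\in[0,\epsilon]$.*

**Theorem 2.** *Let $\hat\mu_n$ be a u.a.n. sequence of location estimates of degrees $m_n$, with arbitrary kernels. Then $m_n\to\infty$. If the kernels are bounded, or if **A2** holds, then*
$$\liminf_{n\to\infty}\frac{m_n}{\log n}\ge\frac1{2\kappa}. \tag{2}$$

Location and scale are therefore not interchangeable: degree two frees the scale from the location, but no fixed degree frees the location from the scale. Berrendero and Zamar (2006) do approximate their location estimate by a U-statistic of degree two. This does not conflict with Theorem 2, because that kernel depends on the unknown $F$.

## 4 An estimating equation of logarithmic degree

We use two score functions and a constant $r>0$.

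**A3.** *$\chi$ is even, continuous and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(x)=1$ for $|x|\ge r$.*

**A4.** *$\psi$ is odd, nondecreasing and twice continuously differentiable, with $\psi'(0)>0$ and $\psi(x)=\operatorname{sgn}(x)$ for $|x|\ge r$.*

Choose $\beta$ with $\epsilon^2<\beta<(1-\epsilon)^2$, and put $b=1-\beta$. The value $\beta=1/4$ is always allowed. Choose also a step size $c>0$ and positive integers $k,\ell$, and let $m=2k+2\ell+1\le n$.

Given $x_0,\dots,x_{m-1}$, set $d_i=|x_{2i-1}-x_{2i}|$. Let $S_0$ be the $\lceil\beta k\rceil$-th smallest of $d_1,\dots,d_k$, and define
$$S_j=S_{j-1}\exp\big\{c\,[\chi(d_{k+j}/S_{j-1})-b+U_j]\big\},\qquad j=1,\dots,\ell, \tag{3}$$
where the $U_j$ are independent standard normal variables. If $S_0=0$, put $S_j=0$. The kernel is the symmetrization of
$$\mathrm E_U\,\psi\Big(\frac{x_0-t}{S_\ell}\Big),\qquad\text{where }\psi(u/0)=\operatorname{sgn}(u). \tag{4}$$
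The $U_j$ are integrated out, so the kernel is not random. It is nonincreasing in $t$ and bounded by one. Let $\tilde\mu_n$ be the point at which the corresponding $h_n$ changes sign.

Recursion (3) is a constant-step version of the method of Robbins and Monro (1951), applied to the GS equation. Its purpose is to produce a scale whose law converges geometrically fast.

To describe the limit, let $P$ be the transition operator of the Markov chain $Z_j=\log S_j$ under $F$, and let $\pi$ be its invariant distribution. Let $Q_x$ be the transition operator when one member of the new pair is fixed at $x$. Put
$$g_t(z)=\mathrm E_F\,\psi[(X-t)e^{-z}],\qquad M(t)=\pi g_t,\qquad u_t=\sum_{i\ge0}(P^ig_t-\pi g_t),$$
$$\xi_t(x)=\int\psi[(x-t)e^{-z}]\,\pi(dz)-M(t)+2\pi(Q_x-P)u_t. \tag{5}$$
Let $\mu=\mu(F)$ be the root of $M$, and let $v(F)=\mathrm E_F\,\xi_\mu^2(X)/M'(\mu)^2$. The appendix shows that these quantities are well defined.

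**Theorem 3.** *Assume **A3** and **A4**. There is $c_0>0$ such that the following holds for $0<c\le c_0$. Let $k=k_n$ and $\ell=\ell_n$ be $O(\log n)$, with*
$$\liminf_{n\to\infty}\frac{k_n}{\log n}>\frac1{2I(\beta,\epsilon^2)},\qquad \ell_n\ge\sqrt{\log n}. \tag{6}$$

*(a) $\tilde\mu_n$ is a location estimate of degree $2k+2\ell+1$. If $\beta=1/4$, its replacement breakdown point tends to $1/2$.*

*(b) $v$ is bounded away from $0$ and $\infty$ on $\mathcal F_\epsilon$. There are centerings $\mu_n(F)$, converging uniformly to $\mu(F)$, such that*
$$\sup_{F\in\mathcal F_\epsilon}\sup_y\Big|P_F\Big\{\frac{\sqrt n\,(\tilde\mu_n-\mu_n(F))}{\sqrt{v(F)}}\le y\Big\}-\Phi(y)\Big|\to0 .$$

*(c) There is a constant $A$ such that $\tilde\mu_n$ is strictly u.a.n. whenever $k_n,\ell_n\ge A\log n$.*

*(d) $\mu(F)=0$ for symmetric $F$. If $\sigma$ solves $\mathrm E_{F_0\times F_0}\chi[(X-Y)/\sigma]=b$, then*
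$$\limsup_{c\downarrow0}v(F_0)\le\sigma^2\,\frac{\mathrm E_{F_0}\psi^2(X/\sigma)}{[\mathrm E_{F_0}\psi'(X/\sigma)]^2}.$$

The bound in (d) is the asymptotic variance of the M-estimate with auxiliary GS-scale. The loss of efficiency at the central model can therefore be made arbitrarily small.

## 5 The minimal degree

Let $m^*(\epsilon)$ be the infimum of $\limsup m_n/\log n$ over all u.a.n. sequences of location estimates with bounded kernels. In Theorem 3, take $\ell=\lceil\sqrt{\log n}\,\rceil$, take $k$ close to the bound in (6), and let $\beta\uparrow(1-\epsilon)^2$. Together with Theorem 2, this gives:

**Corollary.** *For every $0<\epsilon<1/2$,*
$$\frac1{2\operatorname{arccosh}(2/\epsilon-1)}\le m^*(\epsilon)\le\frac1{I\big((1-\epsilon)^2,\epsilon^2\big)} .$$
*In particular, $m^*(\epsilon)\sim1/[2\log(1/\epsilon)]$ as $\epsilon\to0$. For bounded kernels, the minimal degree is still of order $\log n$ if strict uniform asymptotic normality and asymptotic breakdown point $1/2$ are also required.*

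| $\epsilon$ | lower bound | upper bound |
|---|---|---|
| 0.01 | 0.084 | 0.112 |
| 0.05 | 0.115 | 0.197 |
| 0.10 | 0.137 | 0.308 |
| 0.25 | 0.190 | 1.108 |

Table 1: Rounded values of the bounds on $m^*(\epsilon)$.

## 6 Conclusions

The auxiliary scale of a robust location estimate cannot be absorbed into a kernel of fixed degree without losing uniform asymptotic normality. Among bounded kernels, absorbing it takes order $\log n$ arguments. The estimate $\tilde\mu_n$ shows that this order is attainable. Direct evaluation of its equation is expensive, so the two-step estimate remains the practical choice.

We have not found $m^*(\epsilon)$ for fixed $\epsilon$, and we do not know whether (2) holds for unbounded kernels without **A2**. The lower bounds use continuity and the sign condition (1). They do not cover procedures that use a separate rule to select one of several sign changes.

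## Appendix: proofs

Write $F_x$ for the empirical distribution of a sample $x$. On samples from a finite set, a U-statistic of degree $m$ is a polynomial of degree at most $m$ in the weights of $F_x$. This is because the number of subsamples with a given composition is a product of binomial coefficients. Combining such a representation with polynomial inequalities is an idea from complexity theory (Minsky and Papert, 1969; Nisan and Szegedy, 1994).

We use two classical inequalities for a real polynomial $p$ of degree at most $m$ (Rivlin, 1990):
$$\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|,\qquad |p(1)|\le T_m(2/\epsilon-1)\max_{[0,\epsilon]}|p|\le e^{\kappa m}\max_{[0,\epsilon]}|p|. \tag{7}$$
Here $T_m$ is the Chebyshev polynomial. Below, $q$ is as in Theorem 1.

**Lemma 1.** *Let $\mathcal A$ be a finite set and let $h(x)=\Pi(F_x)$ for $x\in\mathcal A^n$, where $\Pi$ is a polynomial of degree at most $m$. Suppose that $|h|\le1$ and $|h(x^*)|\ge1/2$. For every distribution $G$ on $\mathcal A$ there are $w\in[0,\epsilon]$ and $\theta\in\{-1,1\}$ such that $P_F\{\theta h>0\}\ge1-q$ under $F=(1-w)G+wF_{x^*}$.*

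*Proof of Lemma 1:* We may assume $q<1$, so that $n\ge16m^4$. Let $\|\cdot\|$ be the supremum norm on the simplex of distributions on $\mathcal A$.

Apply the first inequality in (7) along the segments from a given point of the simplex to two distributions $\nu$ and $\nu'$. Subtracting, and then iterating, gives bounds on the directional derivatives:
$$\|D_{\nu-\nu'}\Pi\|\le4m^2\|\Pi\|,\qquad\|D^2_{\nu-\nu'}\Pi\|\le16m^4\|\Pi\|.$$

Let $X_1,\dots,X_n$ be drawn from any $F$ on $\mathcal A$. Pass from $F$ to $F_X$ by adding the $n$ independent, centered increments $(\delta_{X_i}-F)/n$ one at a time. All intermediate points lie in the simplex, so Taylor's formula yields
$$|\mathrm E_Fh-\Pi(F)|\le8m^4\|\Pi\|/n .$$
Since $|h|\le1$, this implies $\|\Pi\|\le2$. Changing one observation therefore changes $h$ by at most $8m^2/n$, and the bounded differences inequality for the variance gives $\operatorname{Var}_Fh\le16m^4/n$. Hence
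$$\mathrm E_F[h-\Pi(F)]^2\le32m^4/n. \tag{8}$$

The polynomial $p(w)=\Pi((1-w)G+wF_{x^*})$ satisfies $|p(1)|\ge1/2$. By (7), $|p(w)|\ge e^{-\kappa m}/2$ for some $w\in[0,\epsilon]$. Take $\theta=\operatorname{sgn}p(w)$ and apply Chebyshev's inequality with (8). □

The next two lemmas are needed only for unbounded kernels.

**Lemma 2.** *Let $\hat\mu_n$ have degree $m$ and let $\delta>0$. There are $j\le m$, $z\in\mathbb R^j$, $w\in[0,\epsilon]$ and $\theta\in\{-1,1\}$ such that*
$$P_{F_w}\{\theta\hat\mu_n(z,X_{j+1},\dots,X_n)\ge-\delta\}\ge1-2q-\delta .$$

*Proof of Lemma 2:* We may assume $q<1/2$, so that $n\ge2m$. Write $h=h_n(0;\cdot)$. Choose a sample $x^0$ with $h(x^0)\ne0$, and a cube $[-R_0,R_0]^n$ containing it, with $R_0>0$. Choose $L>0$ with $nP_{F_0}\{|X|>L\}\le\delta$.

For $i=1,\dots,2n$, make the following choices in turn.

- Put $s_i=R_{i-1}/L$.
- By uniform continuity, choose $0<R_i<R_{i-1}$ such that moving each coordinate by at most $R_i$ within the cube changes $\hat\mu_n$ by at most $\delta s_i$.
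- Choose a step function $\phi_i$, with finitely many values, all in $[-R_{i-1},R_{i-1}]$, such that $|\phi_i(x)-s_ix|\le R_i$ for $|x|\le L$.

Let $\mathcal A$ consist of $0$, the coordinates of $x^0$ and the values of all the $\phi_i$. Define
$$N_i=\max\{|h(x)|:\ x\in\mathcal A^n\text{ has at most }m\text{ coordinates outside }[-R_i,R_i]\}.$$
Then $N_0=\max_{\mathcal A^n}|h|>0$.

Let $x^T$ be $x$ with the coordinates outside $T$ set to zero. As $h$ is a sum of functions of $m$ coordinates, Möbius inversion gives
$$h(x)=\sum_{|S|\le m}\ \sum_{T\subset S}(-1)^{|S|-|T|}h(x^T).$$
There are at most $3^n$ terms, so $N_{2n}\ge3^{-n}N_0>4^{-n}N_0$. It follows that $N_i\ge N_{i-1}/2>0$ for some $i\ge1$.

Let $(z^*,y^*)$ attain $N_i$, where $z^*$ collects the $j\le m$ coordinates outside $[-R_i,R_i]$. The function $y\mapsto h(z^*,y)/N_{i-1}$ satisfies the assumptions of Lemma 1 on $\mathcal A\cap[-R_{i-1},R_{i-1}]$, with sample size $n-j\ge n/2$. Take for $G$ the image of $F_0$ under $\phi_i$. By Lemma 1 and (1), there are $w$ and $\theta$ such that $\theta\hat\mu_n(z^*,Y)\ge0$ with probability at least $1-2q$, where $Y$ is a sample from $(1-w)G+wF_{y^*}$.

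Couple $Y$ with a sample $X$ from $F_w$, matching the two mixture components. Except on an event of probability at most $\delta$, the sample $s_iX$ has coordinates in $[-R_0,R_0]$ and each is within $R_i$ of the corresponding coordinate of $Y$. Hence $\theta\hat\mu_n(z^*,s_iX)\ge-\delta s_i$ with probability at least $1-2q-\delta$. Divide by $s_i$ and take $z=z^*/s_i$. □

We shall use twice that a weak limit of normal laws on $[-\infty,\infty]$ is a nondegenerate normal law, a point mass, or a law on $\{-\infty,\infty\}$.

**Lemma 3.** *Let $\hat\mu_n$ be u.a.n., let $j$ be fixed, and take any $F^{(n)}\in\mathcal F_{\epsilon/2}$ and $z_n\in\mathbb R^j$. Under $F^{(n)}$, the Kolmogorov distance between the laws of $\hat\mu_n(z_n,X_{j+1},\dots,X_n)$ and $\hat\mu_n(X_1,\dots,X_n)$ tends to zero.*

*Proof of Lemma 3:* Standardize $\hat\mu_n$ so that its law under $F^{(n)}$ tends to $N(0,1)$. For $\alpha\in\{0,1,\dots\}^j$, let $\nu_{n,\alpha}$ be its law when the sample contains $\alpha_i$ copies of $z_{n,i}$ and the other observations are drawn from $F^{(n)}$. Every subsequence has a further subsequence along which all the $\nu_{n,\alpha}$ converge weakly on $[-\infty,\infty]$, to limits $\nu_\alpha$. We have $\nu_0=N(0,1)$, and it suffices to prove that $\nu_\alpha=N(0,1)$ for all $\alpha$.

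For $\lambda\in(0,\infty)^j$, put $|\lambda|=\sum_i\lambda_i$. The distribution
$$(1-|\lambda|/n)F^{(n)}+n^{-1}\sum_i\lambda_i\delta_{z_{n,i}}$$
eventually belongs to $\mathcal F_\epsilon$. Under it, the law of the standardized estimate converges to the Poisson mixture
$$\Lambda_\lambda=e^{-|\lambda|}\sum_\alpha\frac{\lambda^\alpha}{\alpha!}\,\nu_\alpha\ \ge\ e^{-|\lambda|}N(0,1). \tag{9}$$
This mixture is a limit of normal laws and has an absolutely continuous component. Hence $\Lambda_\lambda=N(a_\lambda,s_\lambda^2)$, and (9) forces $s_\lambda\ge1$.

The Poisson weights of $\Lambda_{2\lambda}$ are those of $\Lambda_\lambda$ multiplied by $e^{-|\lambda|}2^{|\alpha|}$, a factor with finite moments of all orders. By Hölder's inequality, for every $p>1$ and every Borel set $B$,
$$\Lambda_{2\lambda}(B)\le C_{p,\lambda}\,\Lambda_\lambda(B)^{1/p}.$$
Taking $B=(y,\infty)$, letting $y\to\infty$ and then $p\downarrow1$, we get $s_{2\lambda}\le s_\lambda$. Therefore $s_\lambda\le\lim_is_{2^{-i}\lambda}=1$.

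With $s_\lambda=1$, the inequality in (9) forces $a_\lambda=0$. So $\Lambda_\lambda=N(0,1)$ for all $\lambda$, and comparing coefficients of the power series completes the proof. □

For the last lemma and the proof of Theorem 3, put $V(z)=e^{2z}+e^{-2z}$. The constants $C<\infty$ and $\rho<1$ may change from line to line and may depend on $c$. They do not depend on $n$, $x$, $t$ or $F\in\mathcal F_\epsilon$. All $O$ and $o$ terms are uniform in $F$.

**Lemma 4.** *Under the assumptions of Theorem 3, for small enough $c$:*

*(a) Both $W(z)=e^{2z}$ and $W(z)=e^{-2z}$ satisfy $PW\le\rho W+C$.*

*(b) $P$ has a unique invariant distribution $\pi$. Moreover, $\pi V\le C$, and $|P^i\varphi-\pi\varphi|\le C\rho^iV$ whenever $|\varphi|\le V$.*

*(c) There is $z_1$ such that $P_F\{Z_0<-z_1\}=o(n^{-1/2})$ and $P_F\{|Z_0|>z_1\}\le Ce^{-k/C}$. The second bound also holds with one observation fixed at an arbitrary value.*

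*Proof of Lemma 4:* Let $D=|X-X'|$, with $X,X'$ independent draws from $F$. For $F\in\mathcal F_\epsilon$,
$$(1-\epsilon)^2P_{F_0}\{D\le y\}\le P_F\{D\le y\}\le\epsilon^2+\sup_aF_0[a-y,a+y]. \tag{10}$$
The left side tends to $(1-\epsilon)^2>\beta$ as $y\to\infty$. The right side tends to $\epsilon^2<\beta$ as $y\to0$.

Put $\Gamma(z)=\mathrm E_F\chi(De^{-z})-b$. By (10) and **A3**, there are $\gamma,z_0>0$, independent of $F$, such that $\Gamma\ge\gamma$ on $(-\infty,-z_0]$ and $\Gamma\le-\gamma$ on $[z_0,\infty)$. From $z$ the chain moves to $z+cY$, where $Y=\chi(De^{-z})-b+U$. Hoeffding's lemma gives
$$\mathrm Ee^{\pm2cY}\le\exp\{\pm2c\,\Gamma(z)+4c^2\}.$$
If $c\le c_0=\gamma/4$, then $W=e^{\pm2z}$ satisfies $PW\le e^{-c\gamma}W$ where $\pm z\ge z_0$, and $PW\le C$ elsewhere. This proves (a).

For (b) we use Harris' theorem in the form given by Hairer and Mattingly (2011, Theorems 1.2 and 1.3). Suppose that $PV\le\rho_0V+K$ with $\rho_0<1$. Suppose also that, for some $R>2K/(1-\rho_0)$, $\alpha>0$ and probability measure $\nu$, we have $P(z,\cdot)\ge\alpha\nu$ on $\{V\le R\}$. Since $V\ge1$, the theorem then yields (b), with constants depending only on $\rho_0,K,R,\alpha$. The first hypothesis follows from (a). The second holds with $\nu$ uniform on $[0,1]$, because the next state is a mixture of normal laws with variance $c^2$ and means in $[z-c,z+c]$.

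For (c), let $p$ be the right side of (10) at $y=e^{-z_1}$. By (6), for large $z_1$ we have $p<\beta$ and $\liminf kI(\beta,p)/\log n>1/2$. Chernoff's bound gives
$$P_F\{Z_0<-z_1\}\le e^{-kI(\beta,p)}=o(n^{-1/2}).$$
Enlarge $z_1$ so that the left side of (10) at $y=e^{z_1}$ exceeds $\beta$. The second bound then follows from Hoeffding's inequality. Fixing one observation changes the binomial counts by at most one, which affects only $C$. The same $z_1$ serves for every larger sequence $k_n$. □

**Proof of Theorem 1:** (a) Normalize $h=h_n(0;\cdot)$ so that $\sup|h|=1$, and choose $x^*$ with $|h(x^*)|\ge1/2$. Let $G_i$ be finitely supported distributions converging weakly to $F_0$. Apply Lemma 1 with $G=G_i(\cdot/i)$, obtaining $w_i$ and $\theta_i$. By (1) and scale equivariance,
$$P\{\theta_i\hat\mu_n\ge0\}\ge1-q\quad\text{under }(1-w_i)G_i+w_iF_{x^*/i}.$$

Along a subsequence, $\theta_i=\theta$ and $w_i\to w$, so these distributions converge weakly to $F_w$. The set $\{\theta\hat\mu_n\ge0\}$ is closed, and hence $P_{F_w}\{\theta\hat\mu_n\ge0\}\ge1-q$. Since $F_w$ is symmetric and $\hat\mu_n$ is odd, the same bound holds with $-\theta$. This proves (a).

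(b) The set $\{\hat\mu_n=0\}$ meets each line parallel to $(1,\dots,1)$ exactly once, so it is Lebesgue null. The continuous function $w\mapsto P_{F_w}\{\hat\mu_n=0\}$ therefore vanishes at $0$. By (a), it equals $1/2$ at some $w\in(0,\epsilon]$.

As $\tau\downarrow0$, the law of $\hat\mu_n$ under $(1-w)F_0+wF_0(\cdot/\tau)$ converges weakly to its law under $F_w$. Suppose that, along a sequence $\tau\downarrow0$, it were within Kolmogorov distance $\Delta<1/4$ of normal laws. A weak limit $N$ of these normal laws would satisfy $|N\{0\}-1/2|\le2\Delta<1/2$. This is impossible, because $N\{0\}$ is $0$ or $1$. □

**Proof of Theorem 2:** If (2) fails, then $q\to0$ and $m_n\le\log n$ along a subsequence, to which we restrict attention. For bounded kernels, Theorem 1(a) gives $\sup_w\Delta_n(F_w)\ge1/2-q$, a contradiction.

Now consider arbitrary kernels. We have $\sup_wP_{F_w}\{\hat\mu_n=0\}\le2\sup_w\Delta_n(F_w)\to0$. By Dini's theorem, there are $\delta_n\to0$, $\delta_n>0$, such that $\sup_wP_{F_w}\{|\hat\mu_n|\le\delta_n\}\to0$. Symmetry then gives
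$$P_{F_w}\{\theta\hat\mu_n\ge-\delta_n\}\to1/2,\quad\text{uniformly in }w\text{ and }\theta. \tag{11}$$
By Lemma 2, replacing at most $m_n$ observations by suitable points makes this probability tend to one, for suitable $w$ and $\theta$. This contradicts **A2**.

Finally, suppose only that $m_n$ is bounded along a subsequence. Apply Lemma 2 with $\epsilon/2$ in place of $\epsilon$, and pass to a further subsequence on which $j$ is constant. The conclusion contradicts (11) and Lemma 3. □

**Proof of Theorem 3:** (a) The function $h_n(\cdot;x)$ is nonincreasing, positive to the left of the sample and negative to its right. If some tuple has $S_0>0$, then $h_n$ is strictly decreasing, because $\log S_\ell$ has a positive density and $\psi'(0)>0$.

Otherwise $h_n(t;x)=n^{-1}\sum_i\operatorname{sgn}(x_i-t)$. This can vanish on an interval only if half the sample lies on each side of it. But then there would be $k$ disjoint untied pairs, and so a tuple with $S_0>0$. Thus $h_n$ always has a unique, strict change of sign.

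Equivariance is clear from (3) and (4). For fixed $U$, the scale $S_\ell$ is continuous in the data, also where it vanishes, since $\chi$ is bounded. So $h_n(t;\cdot)$ is continuous at $x$ whenever $t$ is not a coordinate of $x$. Applying this to such points $t$ just below and just above $\tilde\mu_n(x)$ shows that $\tilde\mu_n$ is continuous.

Let $\beta=1/4$ and $\alpha<1/2$. Replace at most $\alpha n$ points of a sample contained in $[-R,R]$, and draw an ordered $m$-tuple without replacement. Since $m^2/n\to0$ and $(1-\alpha)^2>1/4$, with probability at least $1-\alpha-o(1)$ both $x_0$ and at least $\lceil k/4\rceil$ of the first $k$ pairs consist of original points. For such tuples $S_\ell\le2R\exp(c\ell+c\sum_jU_j)$. Hence (4) tends to $\mp1$ as $t\to\pm\infty$, uniformly in the replacements. For large $n$ these tuples are a strict majority, so $\tilde\mu_n$ stays bounded. Translation equivariance gives the usual upper bound $\lfloor(n+1)/2\rfloor/n$ on the breakdown point.

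(b) Put $\delta_n=\rho^{\ell/2}+e^{-k/C}$, so that $m\delta_n\to0$ by (6). By Lemma 4, for $|\varphi|\le1$,
$$|\mathrm E\varphi(Z_j)-\pi\varphi|\le C(\rho^j+e^{-k/C}). \tag{12}$$
Here $Z_j=-\infty$ is allowed, and the bound remains true when one of the observations defining $S_0$ is fixed. We proceed in four steps.

*Step 1: the expected equation.* The distributions $\pi$ are uniformly tight, by Lemma 4(b). Since $F\ge(1-\epsilon)F_0$, we have $\pm M(t)\le2\epsilon-1+o(1)$ as $t\to\pm\infty$, uniformly in $F$. Also,
$$-M'(t)\ge(1-\epsilon)\int e^{-z}\,\mathrm E_{F_0}\psi'[(X-t)e^{-z}]\,\pi(dz).$$
The integrand is positive and continuous in $(t,z)$, so $-M'$ is uniformly bounded away from zero on compact sets. It follows that $\mu$ is unique and bounded, and that $a=-M'(\mu)$ lies in $[1/C,C]$.

Put
$$H_n(t)=\mathrm E_Fh_n(t)=\mathrm Eg_t(Z_\ell),\qquad \bar H_n(t)=\mathrm E[g_t(Z_\ell);\,Z_0\ge-z_1].$$
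Then $|H_n-\bar H_n|=o(n^{-1/2})$ and $|\bar H_n-M|\le C\delta_n$, uniformly in $t$. As $|\partial_t^2g_t(z)|\le Ce^{-2z}$, Lemma 4(a,b) shows that $\bar H_n''$ and $M''$ are uniformly bounded. The interpolation inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ now gives $|\bar H_n'-M'|\le C\sqrt{\delta_n}$.

For large $n$, the function $\bar H_n$ has a root $\mu_n$ with
$$|\mu_n-\mu|\le C\delta_n. \tag{13}$$
Uniformly for bounded $y$,
$$\sqrt n\,H_n(\mu_n+y/\sqrt n)=-ay+o(1). \tag{14}$$

*Step 2: the projection.* In Hoeffding's decomposition (see Lee, 1990), the component of order $i$ of $h_n(t)$ has variance $\binom mi\binom ni^{-1}\sigma_i^2$, where $\sum_i\sigma_i^2\le1$ is the variance of the kernel. Therefore
$$h_n(t)=H_n(t)+\frac1n\sum_{i=1}^n\xi_{n,t}(X_i)+R_{n,t},\qquad \mathrm ER_{n,t}^2\le m^2/n^2. \tag{15}$$
Here $\xi_{n,t}(x)$ is the sum, over the $m$ arguments of (4), of the change in expectation caused by fixing that argument at $x$.

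By (12), the argument $x_0$ contributes the first two terms of (5), up to $O(\delta_n)$. Each of the $2k$ arguments defining $S_0$ contributes $O(\delta_n)$.

Each of the two arguments used in step $j$ of (3) contributes $\mathrm Ef_{\ell-j}(Z_{j-1})$, where $f_i=(Q_x-P)P^ig_t$ and $f_i(-\infty)=0$. We have $|f_i|\le2$. We also have $|f_i|\le C\rho^iV$, by Lemma 4(b) and because $Q_xV,PV\le CV$. The first bound and (12) give
$$|\mathrm Ef_i(Z_{j-1})-\pi f_i|\le C(\rho^{j-1}+e^{-k/C}).$$
The second bound and Lemma 4 give the same inequality with $\rho^i$ in place of $\rho^{j-1}$. For $i=\ell-j$, one of the two exponents is at least $(\ell-1)/2$. Summing over $j$, we obtain
$$\sup_{x,t}|\xi_{n,t}(x)-\xi_t(x)|\le Cm\delta_n\to0. \tag{16}$$

Next, $|P^ig_t-\pi g_t|\le\min(2,C\rho^iV)\le C\rho^{i/2}V^{1/2}$, so $|u_t|\le CV^{1/2}$. Since $|g_t-g_{t'}|\le C|t-t'|V$, Lemma 4(b) also gives $|u_t-u_{t'}|\le C|t-t'|V$. Hence $\xi_t(x)$ is uniformly bounded and uniformly Lipschitz in $t$. It has mean zero under $F$, because $\int Q_x\,dF(x)=P$.

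*Step 3: the variance.* Let $Q_\infty$ be the transition operator with $\chi$ replaced by $1$. The moves of $Q_x$ and $Q_\infty$ from $z$ coincide unless the other member of the pair is within $re^z$ of $x$. Thus
$$|(Q_x-Q_\infty)u_\mu(z)|\le CV^{1/2}(z)\,F[x-re^z,x+re^z].$$
The integral of the right side with respect to $dx$ is $2Cre^zV^{1/2}(z)\le CV(z)$. Since $\pi V\le C$, we can write
$$\xi_\mu(x)=\Psi(x)+C_F+e(x),\qquad \int_{\mathbb R}|e(x)|\,dx\le C,$$
where $\Psi(x)=\int\psi[(x-\mu)e^{-z}]\,\pi(dz)$ and $C_F$ does not depend on $x$.

By tightness, $\Psi(x)\to\pm1$ as $x\to\pm\infty$, uniformly in $F$. So there is $L$, independent of $F$, such that
$$\int_L^{2L}[\xi_\mu(x)-\xi_\mu(-x)]\,dx\ge L .$$
As $\xi_\mu$ is uniformly bounded, the subset of $\{L\le|x|\le2L\}$ on which $|\xi_\mu|\ge1/4$ has Lebesgue measure bounded away from zero. By **A1**, its $F_0$-probability is also bounded away from zero. This proves $1/C\le v(F)\le C$.

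*Step 4: normality.* Take any sequence of distributions in $\mathcal F_\epsilon$, fix $y$, and put $t_n=\mu_n+y\sqrt{v/n}$. By (13)–(16), the Lipschitz property of $\xi_t$, and Lindeberg's theorem,
$$\frac{\sqrt n\,h_n(t_n)}{a\sqrt v}=\frac1{a\sqrt{nv}}\sum_{i=1}^n\xi_\mu(X_i)-y+o_p(1)\ \longrightarrow\ N(-y,1)$$
in distribution. Moreover,
$$\{\tilde\mu_n<t_n\}\subset\{h_n(t_n)<0\}\subset\{\tilde\mu_n\le t_n\}.$$
Since this holds for every $y$, the standardized estimate converges in distribution to $N(0,1)$ along the sequence. Pólya's theorem gives uniformity in $y$. The sequence was arbitrary, so (b) follows.

(c) If $k,\ell\ge A\log n$ with $A$ large, then $\delta_n=o(n^{-1/2})$. By (13), $\mu_n$ can be replaced by $\mu$.

(d) For symmetric $F$ we have $g_0=0$. Hence $\mu=0$, $u_0=0$ and $\xi_0=\Psi$.

Let $F=F_0$. The function $\Gamma$ in the proof of Lemma 4 is then continuous and strictly decreasing, with root $z^*=\log\sigma$. Under $\pi$, stationarity gives $\mathrm E(Z+cY-z^*)^2=\mathrm E(Z-z^*)^2$, that is,
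$$\int|z-z^*|\,|\Gamma(z)|\,\pi(dz)=\frac c2\,\mathrm EY^2\le c .$$
Thus $\pi$ converges weakly to $\delta_{z^*}$ as $c\downarrow0$. Dominated convergence gives $\mathrm E_{F_0}\Psi^2(X)\to\mathrm E_{F_0}\psi^2(X/\sigma)$. Since the integrand defining $a$ is nonnegative and continuous, $\liminf a\ge\sigma^{-1}\mathrm E_{F_0}\psi'(X/\sigma)$. These two facts prove (d). □
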